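# The Convergence Rate of OWL: A Pair-Counting Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the oracle inequality and convergence rates of Sun (2019) for the Ordered-Weighted-LASSO (OWL) estimator with linearly decreasing weights. The setting is a sparse linear model with Gaussian errors, normalized columns and a restricted eigenvalue condition. Counting the pairs in the penalty leads to one scalar inequality, from which the oracle inequality, with its original constants, and the $\ell_1$ and $\ell_2$ bounds all follow. The rates result when the tuning parameters have Sun's orders and the restricted eigenvalue is bounded away from zero. The proof uses no population Gram matrix, no concentration bound for the design and no bound on the size of the true coefficients. We also give brief proofs of the accompanying consistency and grouping theorems.

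**JEL classification:** C38 C55 G12

**Keywords:** OWL, OSCAR, LASSO, Oracle Inequality, Restricted Eigenvalue, Factor Correlation

## 1 Introduction

Candidate asset pricing factors are numerous, and many of them are strongly correlated. Sun (2019) proposes to estimate their risk prices by OWL, which can set coefficients to zero and can also tie coefficients together. The main statistical result of that paper, its Theorem 2.2, is an oracle inequality together with $\ell_1$ and $\ell_2$ convergence rates for a growing number of factors. It is accompanied by a consistency theorem for a fixed number of factors and by a condition for grouping.

The original proof has two stages. The first runs the LASSO argument and carries the grouping part of the penalty along as a remainder. The second converts prediction error into $\ell_2$ error, by introducing a population Gram matrix and invoking a concentration lemma for the sample Gram matrix.

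This paper needs only one stage. The grouping part of the penalty is a sum over pairs of coefficients. We count the pairs whose contribution can fall and the pairs whose contribution must rise, and we measure both against the largest entries of the estimation error. The count produces *the same linear expression* as the LASSO part of the penalty. The two parts therefore merge into one inequality, (A.5) below, and every error bound in the theorem is read from it.

The shorter argument also asks for less. First, it uses nothing about the distribution of the design. Second, the rates do not require the true coefficients to be bounded in $\ell_1$ norm. Third, the restricted eigenvalue condition is needed only for index sets as large as the true support. This matters because the condition as printed in Sun (2019) rules out having more factors than assets (see Section 2.3).

### Related literature

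The pairwise penalty is the OSCAR penalty of Bondell and Reich (2008), and Zeng and Figueiredo (2015) treat it as a case of OWL. Figueiredo and Nowak (2014, 2016) obtain grouping conditions, and error bounds for Gaussian designs. They note that the largest OSCAR weight is at most twice the average weight, and the same factor of two underlies our count. Sun (2024, 2025) and Medeiros and Sun (2026) develop the estimator further. The 2025 paper allows sub-Gaussian variables. The 2026 paper allows dependence and heavier tails, and it also separates the penalty into a shrinkage term and a grouping term. We have seen only the abstracts of these three papers, so our step-by-step comparison is with Sun (2019).

Our proof keeps the frame of the standard LASSO argument, namely the basic inequality, the cone and the completion of a square. See Bickel et al. (2009), Bühlmann and van de Geer (2011) and, for a compact version, Bellec and Tsybakov (2016, Proposition 4). Bounding the $\ell_2$ error through the largest entries is also a known device, and we use the form in Bellec et al. (2018, Section 3).

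Sorted $\ell_1$ penalties are analyzed by Bellec et al. (2018), with logarithmic weights and a weighted restricted eigenvalue condition. Stucky and van de Geer (2017) treat them with a square-root loss, using weak decomposability and an eigenvalue adapted to the norm. Our count can be viewed as an explicit form of weak decomposability. Its contribution is to show that linear weights preserve the ordinary LASSO cone, with constant 3, whatever the strength of grouping. No adapted eigenvalue or dual norm is then needed.

For grouping, we use the perturbation of Figueiredo and Nowak (2014) and Sun (2019). We replace their Pigou–Dalton lemma by the classical fact that a symmetric convex function cannot increase when two coordinates are moved towards their average. Zou and Hastie (2005) use this kind of averaging for identical regressors.

## 2 Methodology

Section 2.1 defines the estimator, Section 2.2 states the results, and Section 2.3 compares the proofs. Theorems carry the same numbers as in Sun (2019).

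### 2.1 The OWL estimator in pairwise form

There are $N$ test assets and $K\ge2$ factors. The vector $\mu_R$ of average returns satisfies

$$\mu_R=Cb^0+\epsilon, \tag{1}$$

where $C$ is the $N\times K$ matrix of covariances between returns and factors and $b^0$ is the vector of risk prices. We treat $C$ as fixed. If it is random and independent of $\epsilon$, one conditions on it. Write $\hat\Sigma=C'C/N$.

For $\lambda_1,\lambda_2\ge0$, the OWL estimator is any minimizer

$$\hat b\in\arg\min_b\ \frac1N\|\mu_R-Cb\|_2^2+\frac1N\Omega(b),\qquad \Omega(b)=\sum_{i=1}^K[\lambda_1+\lambda_2(K-i)]\,|b|_{[i]}, \tag{2}$$

where $|b|_{[1]}\ge\dots\ge|b|_{[K]}$ are the sorted magnitudes of the entries of $b$. The $i$th of these is the maximum in its pairs with the $K-i$ that follow it. Hence

$$\Omega(b)=\lambda_1\|b\|_1+\lambda_2J(b),\qquad J(b)=\sum_{i<j}\max\{|b_i|,|b_j|\}, \tag{3}$$

and $0\le J(b)\le(K-1)\|b\|_1$.

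### 2.2 Statistical properties

For an index set $s$, let $b_s$ agree with $b$ on $s$ and vanish elsewhere. Each theorem says which of the following assumptions it uses.

**Assumption 1 (Fixed dimension):** $K$ and $b^0$ are fixed, and $\hat\Sigma$ converges to a positive definite matrix as $N\to\infty$.

**Assumption 2 (Errors and scaling):** $\epsilon\sim\mathbf N(0,\sigma^2I)$ with $\sigma>0$, and $\hat\Sigma_{jj}\le1$ for all $j$.

**Assumption 3 (Sparsity):** $b^0$ has $S$ non-zero entries, with $1\le S<K$. In asymptotic statements, $S\sqrt{\log K/N}\to0$.

**Assumption 4 (Restricted eigenvalue, Bickel et al. (2009)):** There is a $\phi_0>0$ such that

$$b'\hat\Sigma b\ge\phi_0^2\|b_s\|_2^2\quad\text{whenever } |s|=S \text{ and } \|b_{s^c}\|_1\le3\|b_s\|_1 .$$

Given $t>0$, define

$$\lambda_0=2\sigma\sqrt{\frac{t^2+2\log K}{N}},\qquad w=\frac{\lambda_1+\lambda_2(K-1)}{N}.$$

**Theorem 2.1** (Consistency of OWL)**.** *Under Assumption 2, if $\lambda_1/N\ge\lambda_0$, then with probability at least $1-2e^{-t^2/2}$,*

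$$(\hat b-b^0)'\hat\Sigma(\hat b-b^0)\le(\lambda_0+w)\|b^0\|_1. \tag{4}$$

*If also Assumption 1 holds, $N,t\to\infty$ and $\lambda_1,\lambda_2=o(N)$, then $\|\hat b-b^0\|_2\to0$ in probability.*

The proof is in Appendix A.1. The next result is the main theorem.

**Theorem 2.2** (Convergence rate of OWL)**.** *Under Assumptions 2, 3 and 4, let $\lambda_1/N\ge2\lambda_0$ and $\lambda_2\ge0$. With probability at least $1-2e^{-t^2/2}$, both*

$$(\hat b-b^0)'\hat\Sigma(\hat b-b^0)+\frac{\lambda_1}{N}\|\hat b-b^0\|_1\le4\Big(\frac{\lambda_1}{N}\Big)^2\frac{S}{\phi_0^2}+2\frac{\lambda_2}{N}(K-1)\|b^0\|_1 \tag{5}$$

*and*

$$\|\hat b-b^0\|_1\le\frac{4wS}{\phi_0^2},\qquad\|\hat b-b^0\|_2\le\frac{4w\sqrt S}{\phi_0^2} \tag{6}$$

*hold. Suppose further that $\lambda_1/N=O(\sqrt{\log K/N})$, $\lambda_2=O(S\log K/K)$ and $\phi_0$ is bounded away from zero. Then on the same event, whose probability tends to one as $K\to\infty$,*

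$$\|\hat b-b^0\|_1=O\Big(S\sqrt{\frac{\log K}{N}}\Big),\qquad\|\hat b-b^0\|_2=O\Big(\sqrt{\frac{S\log K}{N}}\Big). \tag{7}$$

The proof is in Appendix A.2.

Displays (5) and (7) are displays (14) and (15) of Sun (2019), with the same constants and the same probability. The bounds (6) come with the proof. We have written out three conventions that the original proof uses but its statement leaves implicit:

- The columns of $C$ are normalized. This enters its probability bound.
- In the rates, $\lambda_1/N$ has order $\sqrt{\log K/N}$. See its footnote 11 and the step before its (A.16).
- In the rates, $\phi_0$ is treated as a constant, in that same step.

The last result is deterministic. As in its original proof, it concerns the identity weighting matrix and a loss with a factor $1/2$.

**Theorem 2.3** (Grouping)**.** *Let $C_{nk}$ be the sample covariance of the return $R_n$ and the factor $f_k$. Let $\sigma(\cdot)$ denote the corresponding sample standard deviation, and put $\sigma_R=(\sigma(R_n))_{n\le N}$. If*

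$$\|\mu_R\|_2\,\|\sigma_R\|_2\,\sigma(f_i-f_j)<\lambda_2, \tag{8}$$

*then every minimizer $\hat b$ of $\frac12\|\mu_R-Cb\|_2^2+\Omega(b)$ has $\hat b_i=\hat b_j$.*

The proof is in Appendix A.3.

### 2.3 Where is the saving?

*The second stage disappears.* To reach the $\ell_2$ rate, Sun (2019) introduces a population matrix $\Sigma$ and needs its smallest eigenvalue to be bounded below. The proof then controls $\hat\Sigma-\Sigma$ by Lemma 14.12 of Bühlmann and van de Geer (2011) and absorbs a remainder using the $\ell_1$ rate. We work with the $S$ largest errors from the start, so the $\ell_2$ bound is the single line (A.7).

*The remainder does not enter the rates.* The original proof derives (7) from (5). When $\lambda_2\asymp S\log K/K$, the last term of (5) has the required order only if $\|b^0\|_1$ is bounded. The bounds (6) have no such term.

*The cone condition is read from a sign.* Inequality (A.12) of Sun (2019) contains an additive remainder, so it does not place the error in the cone. This does no harm under the printed restricted eigenvalue condition, which ranges over all sets with $|s|<K$. However, every $b\ne0$ lies in one of those cones: let $s$ omit only an entry of smallest magnitude. The printed condition thus makes $\hat\Sigma$ positive definite and forces $K\le N$.

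That condition implies our Assumption 4 with the same $\phi_0$, since strict and weak cone inequalities give the same constant by continuity. So Theorem 2.2 covers the printed condition, and it also covers the intended case $K>N$. The pair count is our only addition to the usual LASSO steps, and it gives the cone condition simply because the left side of (A.5) is non-negative.

*Grouping needs no transfer lemma.* The Pigou–Dalton lemma quoted in Sun (2019) concerns non-negative vectors, and Figueiredo and Nowak (2014) prove it by tracking changes of rank. In the pairwise form, one term accounts for the required gain, whatever the ranks and signs.

## 3 Conclusion

With linearly decreasing weights, the grouping part of the OWL penalty is controlled by the same expression as the LASSO part. Under sparsity, Gaussian errors, normalized columns and the usual restricted eigenvalue condition, this reduces the convergence theorem of Sun (2019) to one scalar inequality. Gaussianity is used only to bound $\|C'\epsilon\|_\infty$, so the deterministic part of the proof applies unchanged whenever such a bound is available.

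# Appendix

## A Proof of theorems

The first two proofs share a standard starting point. Put

$$h=\hat b-b^0,\qquad q=h'\hat\Sigma h,\qquad a=\frac{\lambda_1}{N},\qquad d=\frac{\lambda_2(K-1)}{N},$$

so that $w=a+d$. Let $E$ be the event $2\|C'\epsilon\|_\infty\le N\lambda_0$, and let $u=\sqrt{t^2+2\log K}>1$. Each entry of $C'\epsilon$ is centered normal with variance at most $N\sigma^2$. The standard normal tail bound $\mathbf P(|Z|>u)\le e^{-u^2/2}/u$ and a union bound give

$$\mathbf P(E^c)\le Ke^{-u^2/2}/u=e^{-t^2/2}/u. \tag{A.1}$$

This is less than $2e^{-t^2/2}$, and it tends to zero if $t\to\infty$ or $K\to\infty$. On $E$ we have $2\epsilon'Ch/N\le\lambda_0\|h\|_1$. Comparing the objective (2) at $\hat b$ and at $b^0$ therefore gives

$$q\le\lambda_0\|h\|_1+\frac{\Omega(b^0)-\Omega(\hat b)}{N}. \tag{A.2}$$

In Sections A.1 and A.2 we work on $E$.

### A.1 Proof of Theorem 2.1

Insert $\|h\|_1\le\|\hat b\|_1+\|b^0\|_1$, $\Omega(\hat b)/N\ge\lambda_0\|\hat b\|_1$ and $\Omega(b^0)/N\le w\|b^0\|_1$ into (A.2). This gives (4).

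Under the further conditions, $\lambda_0\le w\to0$, the smallest eigenvalue of $\hat\Sigma$ has a positive limit, and $\mathbf P(E)\to1$. Hence $\|h\|_2\to0$ in probability. ∎

### A.2 Proof of Theorem 2.2

Let $s_0$ be the support of $b^0$, and let $s$ index the $S$ largest entries of $h$ in magnitude, with ties broken arbitrarily. Put $x=\|h_s\|_1$ and $y=\|h_{s^c}\|_1$. Then

$$\|h_{s_0}\|_1\le x,\qquad\|h_{s_0^c}\|_1\ge y,\qquad|h_j|\le x/S\ \text{ for } j\notin s. \tag{A.3}$$

In particular, $\|b^0\|_1-\|\hat b\|_1\le x-y$ and $Sy\le(K-1)x$.

**Counting pairs.** Consider the terms of $J$ as $b^0$ is replaced by $\hat b$. If a pair meets $s_0$, its maximum at $b^0$ is attained at some $k\in s_0$, so its term falls by at most $|h_k|$. Each $k$ lies in $K-1$ pairs. If a pair $\{i,j\}$ avoids $s_0$, its term rises from zero to at least $(|h_i|+|h_j|)/2$. Each $j\notin s_0$ lies in $K-1-S$ such pairs. Thus

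$$J(b^0)-J(\hat b)\le(K-1)x-\frac{K-1-S}{2}\,y\le\frac{K-1}{2}(3x-y). \tag{A.4}$$

The left side is also at most $J(b^0)\le(K-1)\|b^0\|_1$.

Now double (A.2) and use (3). Since $2\lambda_0\le a$, the terms not involving $J$ total at most $a(x+y)+2a(x-y)=a(3x-y)$. Therefore

$$\boxed{\,2q\le a(3x-y)+d\min\{3x-y,\ 2\|b^0\|_1\}.\,} \tag{A.5}$$

**Reading off the bounds.** Since $q\ge0$ and $a>0$, (A.5) forces $y\le3x$. The Cauchy–Schwarz inequality and Assumption 4 then give $x^2/S\le\|h_s\|_2^2\le q/\phi_0^2$. So for every $c\ge0$ we have $4cx\le4c\sqrt{Sq}/\phi_0\le q+4c^2S/\phi_0^2$, and hence

$$c(3x-y)=4cx-c\|h\|_1\le q+\frac{4c^2S}{\phi_0^2}-c\|h\|_1. \tag{A.6}$$

Taking the second entry of the minimum in (A.5), and $c=a$, gives (5).

Taking the first entry, and $c=w$, gives $q+w\|h\|_1\le4w^2S/\phi_0^2$. This contains the $\ell_1$ bound in (6). With (A.3) and $y\le3x$ it also gives the $\ell_2$ bound:

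$$\|h\|_2^2\le\|h_s\|_2^2+\frac{xy}{S}\le\frac{4q}{\phi_0^2}\le\frac{16w^2S}{\phi_0^4}. \tag{A.7}$$

Finally, under the conditions for (7), Assumption 3 gives $d=O(S\log K/N)=o(\sqrt{\log K/N})$. Thus $w=O(\sqrt{\log K/N})$, and (6) yields (7). The probability claims follow from (A.1). ∎

### A.3 Proof of Theorem 2.3

Suppose $\hat b_i\ne\hat b_j$, say $\hat b_i>\hat b_j$. For $0<\alpha\le(\hat b_i-\hat b_j)/2$, form $b$ from $\hat b$ by subtracting $\alpha$ from entry $i$ and adding $\alpha$ to entry $j$. The quantity

$$\max\{|b_i|,|b_j|\}=\tfrac12|b_i+b_j|+\tfrac12|b_i-b_j|$$

falls by exactly $\alpha$. The sum of all other terms of $\Omega$ in (3) is convex and is unchanged by swapping entries $i$ and $j$. It cannot rise, because $b$ lies on the segment from $\hat b$ to its swap. Hence $\Omega(b)\le\Omega(\hat b)-\lambda_2\alpha$.

Let $r=\mu_R-C\hat b$, and let $v$ be column $i$ of $C$ minus column $j$. Optimality of $\hat b$ gives

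$$\lambda_2\alpha\le\tfrac12\|r+\alpha v\|_2^2-\tfrac12\|r\|_2^2=\alpha\,r'v+\tfrac12\alpha^2\|v\|_2^2.$$

Dividing by $\alpha$ and letting $\alpha\downarrow0$, we obtain $\lambda_2\le\|r\|_2\|v\|_2$.

Comparing the objective at $\hat b$ and at zero gives $\|r\|_2\le\|\mu_R\|_2$. Moreover, $|v_n|=|\mathrm{cov}(R_n,f_i-f_j)|\le\sigma(R_n)\,\sigma(f_i-f_j)$. Thus $\lambda_2\le\|\mu_R\|_2\|\sigma_R\|_2\,\sigma(f_i-f_j)$, which contradicts (8). ∎
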